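# On the Sensitivity Curve of Support Vector Machines: Random Limits and Lower Bounds at Regular Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey's sensitivity curve is commonly read as an approximation to the influence function. We show that this approximation is inconsistent for the support vector machine with the hinge loss, a bounded continuous kernel and a fixed regularization parameter $\lambda$. Our results hold at every *regular* distribution. For Gaussian kernels, and for linear kernels on a ball, regularity follows from continuous class densities and a non-degenerate margin.

Without offset, and for an added point off the margin, the sensitivity curve converges in law to a limit whose mean is the influence function. With positive probability this limit equals the response obtained by ignoring the curvature of the risk. We bound that probability from below by a formula involving a Fredholm determinant, which is exact under a non-vanishing condition. It follows that the known distribution-free bound of order $1/\lambda$ is almost surely attained, up to a factor 4, in the limit superior. This happens even when the influence function is bounded uniformly in $\lambda$. With offset, the maxbias is at most linear in the amount of contamination, but the sensitivity curve is almost surely unbounded as the sample grows.

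**Keywords:** Fredholm determinant, hinge loss, influence function, offset, Poisson process, robustness, sensitivity curve, support vector machine

## 1. Introduction

There are two standard ways to describe what one outlier does to a statistical method. The influence function describes the effect of an infinitesimal contamination of the population. The sensitivity curve describes the effect of one additional observation on the estimate actually computed (Hampel et al., 1986). Theory usually addresses the first quantity, while the user of the method is exposed to the second.

Christmann and Steinwart (2004) studied both quantities for kernel classifiers. For twice continuously differentiable losses they derived a formula for the influence function, in which the pull of the outlier is damped by the curvature of the risk. For the support vector machine (SVM) without offset, their Theorem 12 and Remark 13 bound the sensitivity curve by $2K/\lambda$, where $K^2$ bounds the kernel. They examined the SVM with offset numerically, using the sensitivity curve in place of the influence function.

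The bound $2K/\lambda$ ignores the curvature, and it can exceed the influence function by an arbitrarily large factor. One would expect such a gap to be caused by contrived data sets. This suggests two improvements. For a large sample from a smooth distribution, the bound should be replaceable by the norm of the influence function. For such samples, some bound should also hold for the offset. We prove that neither improvement is possible. The obstruction is present at every regular distribution.

Most later work concerns population derivatives, upper bounds, or fluctuations of order $n^{-1/2}$. Influence functions for regression were studied by Christmann and Steinwart (2007) and, for non-smooth losses, by Christmann and Van Messem (2008). Stability bounds in the tradition of Bousquet and Elisseeff (2002) were extended by Köhler and Christmann (2022). Asymptotic normality was proved by Koo et al. (2008) for the linear SVM and by Hable (2012) for smooth losses. Koh and Liang (2017) compared leave-one-out retraining experimentally with the influence function of a smoothed hinge loss. These results do not determine the effect of a single point, which is of order $n^{-1}$.

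The closest result known to us concerns the sample median, whose sensitivity curve has a random limit (Croux, 1998). The failure of the jackknife for the median (Efron, 1982) has the same cause. Both rest on spacings of one-dimensional order statistics. Here the estimate is a function, possibly in an infinite dimensional space, and the observations near the margin interact. We replace spacings by a stationarity argument and a volume identity.

Section 2 fixes the notation, and Section 3 defines the robustness criteria and regularity. Section 4 gives the influence function and the limit law, which is our main result (Theorem 7). Section 5 contains the lower bounds, Section 6 an example, and Section 7 a discussion. Background and proofs are in the appendices.

## 2. Support Vector Machines

Let $X\subset\mathbb R^d$ be closed, $Y=\{-1,+1\}$ and $Z=X\times Y$. Let $k$ be a bounded continuous kernel on $X$ with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(x,\cdot)$. The space $H$ is separable, and unmarked norms are those of $H$. We fix $\lambda>0$ and write
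$$K=\sup_x\sqrt{k(x,x)},\qquad c=\frac1{2\lambda},\qquad \phi(z)=y\Phi(x)\quad\text{for } z=(x,y).$$
The SVM without and with offset solves, respectively,
$$\min_{f\in H}\ \lambda\|f\|^2+\int(1-yf(x))_+\,d\mathbb P,\tag{1}$$
$$\min_{f\in H,\,b\in\mathbb R}\ \lambda\|f\|^2+\int\big(1-y(f(x)+b)\big)_+\,d\mathbb P.\tag{2}$$
We denote solutions by $f_{\mathbb P}$ and $(f_{\mathbb P},b_{\mathbb P})$. The offset need not be unique. For a data set $D$ we write $f_D$ and $b_D$ for the solutions at its empirical distribution.

Put $\sigma(r)=\{0\}$ for $r<0$, $\sigma(0)=[0,1]$, and $\sigma(r)=\{1\}$ for $r>0$. Then $f$ solves (1) if and only if
$$f=c\int\alpha\phi\,d\mathbb P\quad\text{for some measurable }\alpha\text{ with }\alpha(z)\in\sigma(1-yf(x)).\tag{3}$$
For (2), one replaces $f(x)$ by $f(x)+b$ inside $\sigma$ and adds the equation $\int\alpha y\,d\mathbb P=0$. See De Vito et al. (2004) and Steinwart and Christmann (2008, Chapter 5).

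## 3. Robustness Criteria and Regular Distributions

Let $z_1,z_2,\dots$ be independent with law $\mathbb P$, and let $D_n=(z_1,\dots,z_n)$. We write $D_n+mz$ for this data set with $m$ copies of $z$ appended, and $\Delta_z$ for the Dirac measure.

**Definition 1 (Influence function)** *If the limit exists in $H$, we put*
$$IF(z)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(f_{(1-\varepsilon)\mathbb P+\varepsilon\Delta_z}-f_{\mathbb P}\big).$$

**Definition 2 (Sensitivity curve)** *We put*
$$SC_{n,m}(z)=\frac{n+m}{m}\big(f_{D_n+mz}-f_{D_n}\big),\qquad SC_n=SC_{n,1}.$$
*For problem (2) we also put $SC^b_n(z)=(n+1)(b_{D_n+z}-b_{D_n})$.*

Fix a solution $(f_0,b_0)$ at $\mathbb P$. In problem (1) all offsets are understood to be zero. Define
$$T_{f,b}(z)=1-y(f(x)+b),\qquad T_0=T_{f_0,b_0},\qquad a(z)=c\,\mathbb I\{T_0(z)>0\}\,\phi(z).$$
We call $M=\{T_0=0\}$ the *margin*.

**Definition 3 (Regular distribution)** *The distribution $\mathbb P$ is regular for (1), or for (2), if the following two conditions hold.*

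*(R1) The set $Z_0=\{|T_0|\le\delta\}$ is compact for some $\delta>0$. Moreover, there is a finite measure $\nu\ne0$ on $Z$ such that, for every bounded continuous $h$,*
$$\frac1{t-s}\int h\,\mathbb I\{s\le T_{f,b}\le t\}\,d\mathbb P\to\int h\,d\nu\qquad\text{as }(f,b,s,t)\to(f_0,b_0,0,0),\ s<t.$$

*(R2) For (1), the differences $a(z)-a(z')$ with $z,z'\in\operatorname{supp}\mathbb P\setminus M$ generate a dense additive subgroup of $H$. For (2), the corresponding differences of $\tilde a(z)=(a(z),y\,\mathbb I\{T_0(z)>0\})$ generate a dense subgroup of $H\times\mathbb Z$.*

Condition (R1) plays the role of a positive continuous density at a quantile, and (R2) is a non-lattice condition. The measure $\nu$ is carried by $M$. We write $|\nu|$ for its total mass.

**Proposition 4** *Let $\mathbb P$ have a Lebesgue density $p_y(x)$ that is continuous on $\mathbb R^d$ for $y=\pm1$. Assume one of the following:*

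- *$k$ is a Gaussian RBF kernel, $X=\mathbb R^d$, and $|b_0|\ne1$;*
- *$k$ is the linear kernel, and $X$ is a closed ball containing the supports of $p_{\pm1}$.*

*If $\nabla f_0(x)\ne0$ for all $(x,y)\in M$ and $p_y(x)>0$ for some $(x,y)\in M$, then $\mathbb P$ is regular. The measure $\nu$ has density $p_y(x)/\|\nabla f_0(x)\|_2$ with respect to surface measure on $M$.*

**Remark 5** *The Gaussian case occurs in every dimension. Take equally likely classes $N(\pm\mu,I)$ with $\mu\neq0$. The odd function $g=\int\phi\,d\mathbb P$ has a unique, non-degenerate maximum. Let $2\lambda$ be slightly below $\max g$. Then $f_0$ is odd and close to $g/\max g$ in $H$, hence in $C^2$. Also $\max f_0>1$, since otherwise (3) would give $f_0=cg$. So $\pm1$ are regular values of $f_0$ and are attained. By symmetry, $(f_0,0)$ also solves (2).*

## 4. The Influence Function and the Limit of the Sensitivity Curve

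In this section $\mathbb P$ is regular for (1). The curvature of the risk at $f_0$ is the positive trace class operator $Ag=\int\langle g,\phi\rangle\phi\,d\nu$. Define
$$B=(\mathrm{id}+cA)^{-1},\qquad p_0=\frac1{\det(\mathrm{id}+cA)}\in(0,1),\qquad U_z=a(z)-f_0 .$$
We call $U_z$ the *undamped response*. It is the effect that $z$ would have if the coefficients $\alpha$ of all other points were frozen.

**Theorem 6** *Let $\mathbb P$ be regular for (1) and $z\notin M$. Then $IF(z)$ exists and equals $BU_z$.*

This is the formula one expects from the smooth case and from the Bahadur representation of Koo et al. (2008). The sensitivity curve behaves differently.

**Theorem 7** *Let $\mathbb P$ be regular for (1). There is a random 1-Lipschitz map $\Gamma:H\to H$, whose law depends only on $k$, $\lambda$ and $\nu$, such that $SC_n(z)$ converges in law to $S(z)=\Gamma(U_z)$, jointly for any finitely many $z\notin M$. For each such $z$ the following hold.*

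*(i) $\mathbb E\,S(z)=IF(z)$ and $\mathbb E\|S(z)\|^2\le\langle U_z,IF(z)\rangle$.*

*(ii) The limit has an atom at the undamped response:*
$$\Pr\big(S(z)=U_z\big)\ \ge\ \frac{\exp\big(-\int|U_z(x')|\,d\nu(x',y')\big)}{\det\big(\mathrm{id}+A/(2\lambda)\big)}.\tag{4}$$
*Equality holds if $U_z\ne0$ $\nu$-almost everywhere.*

*(iii) For every $h\in H$ and $\rho>0$,*
$$\Pr\big(\|S(z)-h\|_\infty\le\rho\big)\le p_0+2\rho|\nu|+\int_{\{|h|\le\rho\}}\big\langle(2\lambda\,\mathrm{id}+A)^{-1}\phi,\phi\big\rangle\,d\nu .$$

**Remark 8** *The law of $\Gamma$ is given in (16) in terms of a Poisson process with intensity $dr\otimes\nu$. Parts (ii) and (iii) complement each other. The atom in (ii) can be exponentially small in $1/\lambda$, whereas (iii) is informative when $p_0$ is small. Section 6 uses (iii) to show that the randomness need not disappear as $\lambda\to0$.*

The next theorem says exactly how many copies of the outlier are needed to recover the influence function. Enlarging the perturbation is also the idea behind the delete-$d$ jackknife of Shao and Wu (1989).

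**Theorem 9** *Let $\mathbb P$ be regular for (1), let $z\notin M$, and let $m_n=o(n)$ be positive integers. Then $SC_{n,m_n}(z)\to IF(z)$ in probability if and only if $m_n\to\infty$ or $U_z=0$ $\nu$-almost everywhere.*

The second alternative forces $yk(x,x')=2\lambda y'$ for all $(x',y')\in\operatorname{supp}\nu$. For Gaussian and linear kernels this confines $x$ to a Lebesgue null set. For these kernels the ordinary sensitivity curve is therefore inconsistent at almost every $z$.

## 5. Lower Bounds on the Sensitivity Curve

We first show that the curvature gives no almost sure protection against a single point.

**Theorem 10** *Let $\mathbb P$ be regular for (1) and $z\notin M$. Almost surely, $U_z$ is a cluster point of $(SC_n(z))_n$ and $\limsup_n\|SC_n(z)\|=\|U_z\|$. Moreover, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{z\in Z}\|SC_n(z)\|\ \ge\ \frac K{2\lambda}.$$

**Remark 11** *Thus the bound $2K/\lambda$ of Christmann and Steinwart (2004) cannot be lowered by more than a factor 4. This remains so if one fixes any regular distribution, discards a null set of samples, and asks for the bound only from some random sample size on. An improvement is possible in mean square. Since $SC_n$ is bounded, Theorem 7(i) gives $\lim_n\mathbb E\|SC_n(z)\|^2\le\|U_z\|\,\|IF(z)\|$.*

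With an offset, the population and the sample criteria disagree even about boundedness.

**Theorem 12** *Let $\mathbb P$ be regular for (2). The following hold however non-unique offsets are chosen.*

*(i) Uniformly in $\tilde{\mathbb P}$, the solutions at $(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P}$ satisfy, as $\varepsilon\to0$,*
$$\|f-f_0\|\le3cK\varepsilon,\qquad|b-b_0|\le\big(3cK^2+|\nu|^{-1}+o(1)\big)\varepsilon .$$

*(ii) Let $z_+$ and $z_-$ be fixed points with labels $+1$ and $-1$ and with $T_0(z_\pm)>0$. Such points exist, and almost surely*
$$\limsup_{n\to\infty}\big(SC_n^b(z_+)-SC_n^b(z_-)\big)=\infty .$$

By (i), the influence function of $(f,b)$ is uniformly bounded wherever it exists. By (ii), no bound independent of $n$ holds for the sensitivity curve, even a random one.

## 6. An Example

Let $X=[-1,1]$ and $k(x,x')=xx'$, so that $K=1$. Let the label $y$ be uniform, and let $yx$ be independent of $y$ and uniform on $[-1/2,1]$. For $0<\lambda<1/8$, equation (3) gives $f_0(x)=x/\tau$, where $\tau\in(1/2,1)$ solves $\tau(\tau^2-1/4)=6\lambda$.

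The variable $yx$ has constant density near $\tau$, and the values of $a$ on the support fill an interval. Hence $\mathbb P$ is regular, with $|\nu|=2\tau/3$ and $A=2\tau^3/3\in(1/12,2/3)$. Since $\|2\lambda U_z\|\le5/4$, Theorems 6 and 10 give
$$\sup_{z\notin M}\|IF(z)\|\le15,\qquad\limsup_n\|SC_n(1,-1)\|\ge\frac1{2\lambda}\quad\text{almost surely}.$$
For $z=(1,-1)$ we have $\|IF(z)\|>1$, so the function $IF(z)$ exceeds $1/2$ in absolute value on the margin. Also $p_0\le24\lambda$. Theorem 7(iii) now gives
$$\liminf_n\Pr\big(\|SC_n(z)-IF(z)\|>1/4\big)\ge2/3-24\lambda .$$
By symmetry, $(f_0,0)$ solves (2) and $\mathbb P$ is regular for (2). So Theorem 12 applies as well.

## 7. Concluding Remarks

For the SVM without offset at a regular distribution, the influence function describes the average effect of an outlier over repeated samples. It does not in general describe the effect on a given large sample. Up to the exceptional points of Theorem 9, no approximation with a deterministic limit can do so, including any consistent estimate of the influence function. With offset, even a linear bound on the maxbias does not bound the sensitivity curve.

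We have kept $\lambda$ fixed and excluded added points on the margin. Condition (R2) excludes inhomogeneous polynomial kernels, whose constant feature produces a lattice. For the offset we have proved unboundedness only. Its limit law and its almost sure rate of growth remain open.

## Appendix A. Mathematical Background

A *strip* is a set $[-R,R]\times Z$. Let $\mathcal N$ be the space of counting measures on $\mathbb R\times Z$ that are finite on strips. Its topology is generated by the integrals of bounded continuous functions supported in a strip. The space is Polish. Convergence means that, in each strip whose boundary carries no atom of the limit, the atoms can be numbered so that they converge (Kallenberg, 2017, Chapter 4).

We use the following two results (Last and Penrose, 2017, Theorem 4.1; Dacorogna, 2008, Chapter 8).

**Theorem 13 (Mecke)** *A point process $\eta$ is Poisson with $\sigma$-finite intensity $\Lambda$ if and only if, for all measurable $h\ge0$,*
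$$\mathbb E\int h(p,\eta-\Delta_p)\,\eta(dp)=\int\mathbb E\,h(p,\eta)\,\Lambda(dp).$$

**Theorem 14 (Weak continuity of Jacobians)** *If 1-Lipschitz maps $\gamma_l:\mathbb R^m\to\mathbb R^m$ converge pointwise to $\gamma$, then $\int_Q\det D\gamma_l\to\int_Q\det D\gamma$ for every cube $Q$.*

We also use the zero-one law of Hewitt and Savage (1955): an event that is invariant under finite permutations of an i.i.d. sequence has probability 0 or 1.

## Appendix B. Proofs of the Theorems

We first record two consequences of (R1). There is a constant $C_0$ such that
$$\mathbb P(s\le T_{f,b}\le t)\le C_0(t-s)\quad\text{for all }(f,b,s,t)\text{ near }(f_0,b_0,0,0)\text{ with }s\le t.\tag{5}$$
In particular $\mathbb P(M)=0$ and $f_0=\int a\,d\mathbb P$. Next, in problem (1), if $f_n\to f_0$ and $\varepsilon_n\downarrow0$, then
$$\varepsilon_n^{-1}\,\mathbb P\big\{z:(T_{f_n,0}(z)/\varepsilon_n,z)\in\cdot\,\big\}\to dr\otimes\nu\quad\text{weakly on every strip}.\tag{6}$$
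Indeed, (R1) gives convergence for the functions $\mathbb I_{[s,t]}(r)h(z)$, and on each strip the measures are eventually carried by a fixed compact set.

PROOF OF PROPOSITION 4. For both kernels, $\Phi$ is continuously differentiable, and convergence in $H$ implies uniform convergence of functions and gradients. Functions in the Gaussian space are analytic and vanish at infinity. Hence in both cases $Z_0$ is compact for small $\delta$.

Cover $M$ by finitely many boxes, on each of which some $\partial_lf_0$ is bounded away from zero, and take a partition of unity. For $(f,b,s,t)$ near its limit, the set $\{s\le T_{f,b}\le t\}$ lies in these boxes. In each box substitute $T_{f,b}$ for the coordinate $x_l$. The quotient in (R1) becomes an average over $u\in[s,t]$ of integrals of $hp_y/|\partial_lf|$ along the graphs $\{T_{f,b}=u\}$. The graphs and integrands converge uniformly. This gives (R1) with the stated $\nu$.

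Near a margin point with $p_y>0$ there is an open ball $O$ on which $p_y>0$ and $T_0(\cdot,y)>0$. For $x\in O$ and $t\in\mathbb R$, the closed group in (R2) contains
$$\lim_{\varepsilon\downarrow0}\lfloor t/\varepsilon\rfloor\,cy\big(\Phi(x+\varepsilon e_l)-\Phi(x)\big)=tcy\,\partial_l\Phi(x).$$
It therefore contains the closed span of these derivatives. A function orthogonal to that span is constant on $O$, hence zero. With offset, this argument yields $H\times\{0\}$. A support point on the other side of the margin has $\tilde a=0$ and supplies a difference with last coordinate $\pm1$. ■

PROOF OF THEOREM 6. Put $G(f)=c\int\mathbb I\{T_{f,0}>0\}\phi\,d\mathbb P$, so that $G(f_0)=f_0$. By (6),
$$\frac{G(f_0+\varepsilon g)-f_0}\varepsilon\to c\iint\big(\mathbb I\{r>\langle g,\phi\rangle\}-\mathbb I\{r>0\}\big)\phi\,dr\,d\nu=-cAg.$$
The convergence is in norm, because the integrand is bounded, supported in a strip, and almost everywhere continuous. Take $g=BU_z$ and $f=f_0+\varepsilon g$. For small $\varepsilon$, the contaminated objective multiplied by $c$ has at $f$ the subgradient
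$$f-(1-\varepsilon)G(f)-\varepsilon a(z)=\varepsilon\big((\mathrm{id}+cA)g-U_z\big)+o(\varepsilon)=o(\varepsilon).$$
That objective is 1-strongly convex, so its minimizer is within $o(\varepsilon)$ of $f$. ■

The proof of Theorem 7 requires some preparation. Until the proof of Theorem 12 we consider problem (1).

*Tilted problems.* For a data set $D$ of any length, with $\phi_i=\phi(z_i)$, let
$$J_D(w)=\arg\min_{F\in H}\ \tfrac12\|F-w\|^2+c\sum_i\big(n-\langle F,\phi_i\rangle\big)_+ .$$
The dependence on $n$ is suppressed. We have $J_{D_n}(0)=nf_{D_n}$, and $F=J_D(w)$ if and only if
$$F=w+c\sum_i\alpha_i\phi_i,\qquad\alpha_i\in\sigma(r_i),\qquad r_i=n-\langle F,\phi_i\rangle.\tag{7}$$
As a proximal map, $J_D$ is monotone and 1-Lipschitz. By (7), $nf_0=J_D(nf_0-\sum_ia(z_i))$. Hence
$$\|J_D(w)-nf_0\|\le\|w\|+\Big\|\sum_ia(z_i)-nf_0\Big\|.\tag{8}$$
Suppose $D$ differs from $D_n$ in a bounded number of points. Then the last norm has fourth moment $O(n^2)$. It is therefore $o(n)$ almost surely, and it exceeds any fixed multiple of $n$ with probability $O(n^{-2})$.

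*States.* A *state* is a pair $\omega=(\eta,\Gamma)$, with $\eta=\sum_i\Delta_{(r_i,z_i)}\in\mathcal N$ and $\Gamma:H\to H$, that has the following property. There are $\alpha_i\in\sigma(r_i)$ such that, for every $w$, the element $g=\Gamma(w)$ satisfies
$$g=w+c\sum_i(\beta_i-\alpha_i)\phi_i\quad\text{for some }\beta_i\in\sigma(r_i-\langle g,\phi_i\rangle).\tag{9}$$
Only atoms with $|r_i|\le K\|g\|$ contribute to the sum. Since $\sigma$ is monotone, any two solutions $(g,w)$ and $(g',w')$ of (9) satisfy
$$\|g-g'\|^2\le\langle g-g',w-w'\rangle.\tag{10}$$
So (9) determines $g$, the map $\Gamma$ is 1-Lipschitz, and $\Gamma(0)=0$.

Give the 1-Lipschitz maps the topology of pointwise convergence, which is Polish. The states form a closed set. To see this, number the atoms of a convergent sequence so that they converge, pass to subsequences along which the $\alpha_i$ and then the $\beta_i$ converge, and use that $\sigma$ has a closed graph.

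The group $H$ acts jointly continuously on states by
$$\theta_v\omega=\Big(\sum_i\Delta_{(r_i-\langle\Gamma(v),\phi_i\rangle,\,z_i)},\ \Gamma(v+\cdot)-\Gamma(v)\Big).$$
A random state is *stationary* if its law is invariant under every $\theta_v$. A state is *free* if it has no atom with $r_i=0$. The free states form an open set $\mathcal F$. On $\mathcal F$, the measure $\eta$ determines $\Gamma$, and $\Gamma$ is the identity near 0.

Fix a deterministic sequence $w_n\in H$ with $\|w_n\|=o(n)$. The state of a data set $D$ consists of the residuals $r_i$ of $J_D(w_n)$, paired with the $z_i$, and the map $J_D(w_n+\cdot)-J_D(w_n)$. Let $\omega_n=(\eta_n,\Gamma_n)$ be the state of $D_n$. Let $\omega_n'=(\eta_n',\Gamma_n')$ be the state of $D_{n-1}$, formed with the same $n$ and $w_n$.

*Adding a distant point.* Call two sequences of random states *equivalent* if, for every $R$, with probability tending to one their measures agree on $[-R,R]\times Z$ and their maps agree on the ball of radius $R$. Equivalent sequences have the same limits in law.

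Let $D$ differ from $D_n$ in a bounded number of points, and let $\zeta$ be a random point with $1/|T_0(\zeta)|$ bounded in probability. By (8), with probability tending to one, the residual of $\zeta$ is of order $n$ and has the sign of $T_0(\zeta)$ for all tilts within a fixed distance of $w_n$. For these tilts, (7) gives $J_{D+\zeta}(w)=J_D(w+a(\zeta))$. Therefore
$$\text{the state of }D+\zeta\text{ is equivalent to }\theta_{a(\zeta)}(\text{state of }D).\tag{11}$$

*Adding a nearby point.* Put
$$r'(z)=n-\langle J_{D_{n-1}}(w_n),\phi(z)\rangle,\qquad q(z)=\langle\Gamma_n'(c\phi(z)),\phi(z)\rangle\in[0,cK^2].$$
By (7), $J_{D_n}(w_n)=J_{D_{n-1}}(w_n+c\alpha_n\phi_n)$. The function $\alpha\mapsto\langle\Gamma'_n(c\alpha\phi_n),\phi_n\rangle$ is non-decreasing on $[0,1]$, from 0 to $q(z_n)$. Distinguishing the cases $r_n<0$, $r_n=0$ and $r_n>0$, we obtain
$$r_n=\min\{r'(z_n),0\}+\max\{r'(z_n)-q(z_n),0\}.\tag{12}$$
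The remaining atoms of $\eta_n$ are those of $\omega_n'$ if $r_n<0$, and those of $\theta_{c\phi_n}\omega_n'$ if $r_n>0$.

Let $\Lambda_n=n\,\mathbb P\{z:(r'(z),z)\in\cdot\}$, a random measure determined by $D_{n-1}$. By (6) and (8), $\Lambda_n\to dr\otimes\nu$ on strips almost surely. By (5), its mass on a given strip is bounded by a constant outside an event of probability $O(n^{-2})$. That mass never exceeds $n$, so it is uniformly integrable.

**Lemma 15** *Let $W,W'\subset Z$ be disjoint sets of positive probability. In an i.i.d. sample, choose uniformly one of the points in $W'$, if there is one, and replace it by an independent draw from $\mathbb P(\cdot\mid W)$. The total variation distance between the old and the new law tends to zero as the sample size grows.*

PROOF OF LEMMA 15. Let $N_W$ and $N_{W'}$ count the points in the two sets. Sum over the replaced index. Apart from the negligible event that no replacement occurs, the new sample has density
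$$\frac{\mathbb P(W')\,N_W}{\mathbb P(W)\,(N_{W'}+1)}$$
with respect to the old one. This density tends to 1 in probability and has mean at most 1. Hence it tends to 1 in $L^1$. ■

**Lemma 16** *Every subsequence has a further subsequence along which $\omega_n$ and $\omega_n'$ converge in law to the same stationary state $\omega$.*

PROOF OF LEMMA 16. By exchangeability and (12),
$$\mathbb E\,\eta_n([-R,R]\times Z)\le\mathbb E\,\Lambda_n([-R-cK^2,R+cK^2]\times Z)=O(1).$$
By (8), with probability tending to one all atoms in this strip have $z_i\in Z_0$. By (9), $\Gamma_n(w)-w$ is a combination, with bounded coefficients, of the $\phi_i$ with $|r_i|\le K\|w\|$. So $(\omega_n)$ is tight, by the Arzelà–Ascoli theorem. By (11), $\omega_n'$ is equivalent to the tight sequence $\theta_{-a(z_n)}\omega_n$. We may thus assume that $\omega_n'$ converges in law to some $\omega$.

Take distinct $z,z'\in\operatorname{supp}\mathbb P\setminus M$, put $v=a(z)-a(z')$, and let $\varepsilon>0$. Choose disjoint neighborhoods $W,W'$ of $z,z'$ on which $|T_0|$ is bounded away from zero and $a$ varies by at most $\varepsilon/2$. Apply Lemma 15 to $D_{n-1}$. By two uses of (11), the new state is equivalent to $\theta_{V_n}\omega_n'$, where $(V_n)$ is tight and $\|V_n-v\|\le\varepsilon$. A joint subsequential limit gives a random $V$ with $\|V-v\|\le\varepsilon$ such that $\theta_V\omega$ has the law of $\omega$. For bounded continuous $G$ it follows that
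$$|\mathbb EG(\theta_v\omega)-\mathbb EG(\omega)|\le\mathbb E\sup_{\|v'-v\|\le\varepsilon}|G(\theta_v\omega)-G(\theta_{v'}\omega)|.$$
The right side tends to zero with $\varepsilon$. The shifts preserving the law of $\omega$ form a closed subgroup, so (R2) shows that $\omega$ is stationary.

Finally, $\omega_n$ is equivalent to $\theta_{a(z_n)}\omega_n'$, and $z_n$ is independent of $\omega_n'$. By stationarity, $\omega_n$ has the same limit. ■

**Lemma 17** *Let $\omega=(\eta,\Gamma)$ be a limit from Lemma 16.*

*(a) The restriction of $\eta$ to $\{r\ne0\}$ is Poisson with intensity $dr\otimes\nu$. This also holds conditionally on $\mathcal F$, provided $\Pr(\mathcal F)>0$.*

*(b) For all $w\in H$ we have $\mathbb E\,\Gamma(w)=Bw$ and*
$$\mathbb E\|\Gamma(w)-Bw\|\le c\,(K^3|\nu|\,\|w\|)^{1/2}+c^2K^3|\nu|.\tag{13}$$

*(c) The atoms with $r_i=0$ have mean measure at most $c\langle B\phi,\phi\rangle\,d\nu$.*

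PROOF OF LEMMA 17. Let $\psi\ge0$ be bounded and continuous, with support in the part $r>0$ of a strip. Let $G\ge0$ be bounded and continuous on $\mathcal N$. We regard $G$ also as a function of states. By exchangeability and (12),
$$\mathbb E\int\psi(p)\,G(\eta_n-\Delta_p)\,\eta_n(dp)=\mathbb E\int\psi(r-q(z),z)\,G(\theta_{c\phi(z)}\omega_n')\,\Lambda_n(dr,dz).$$
First multiply $G$ by a continuous cutoff that vanishes when the strip contains too many atoms. The functional on the left is then bounded and continuous. On the right, the integrand is bounded, supported in a strip, and jointly continuous in $(\omega_n',r,z)$. The convergence and uniform integrability of $\Lambda_n$ therefore allow passage to the limit on both sides.

In the limit, integration in $r$ removes $q(z)$, and stationarity then removes the shift. Removing the cutoff by monotone convergence gives
$$\mathbb E\int\psi(p)\,G(\eta-\Delta_p)\,\eta(dp)=\mathbb EG(\eta)\iint\psi\,dr\,d\nu.\tag{14}$$
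For $\psi$ supported in $r<0$ the same argument applies without a shift. Products $\psi G$ determine measures, so Mecke's equation holds for all measurable $h\ge0$ that vanish at $r=0$. Removing an atom with $r\ne0$ does not affect freeness, so $h$ may include the factor $\mathbb I_{\mathcal F}$. Theorem 13 gives (a).

Next let $\psi\ge0$ be bounded, continuous and supported in any strip. By (12) and Fatou's lemma,
$$\mathbb E\int\psi\,d\eta\le\iint\psi\,dr\,d\nu+\int\psi(0,z)\,\mathbb E\langle\Gamma(c\phi),\phi\rangle\,d\nu.\tag{15}$$
Shrinking the strip shows that the atoms with $r_i=0$ have mean measure at most $\mathbb E\langle\Gamma(c\phi),\phi\rangle\,d\nu$. In particular, their expected number is at most $cK^2|\nu|$.

Put $g=Bw$ and $\beta_i=\mathbb I\{r_i>\langle g,\phi_i\rangle\}$. By (9), $g=\Gamma(w^*)$ for $w^*=g-c\sum_i(\beta_i-\alpha_i)\phi_i$. By (a), the part of the sum with $r_i\neq0$ has mean $-Ag$ and variance
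$$\int|\langle g,\phi\rangle|\,\|\phi\|^2\,d\nu\le K^3|\nu|\,\|w\|.$$
The remaining part has expected norm at most $cK^3|\nu|$. Since $g+cAg=w$ and $\|\Gamma(w)-g\|\le\|w-w^*\|$, we obtain (13).

By stationarity, $w\mapsto\mathbb E\Gamma(w)$ is additive. Hence $\mathbb E\Gamma(w)=\mathbb E\Gamma(lw)/l\to Bw$ as $l\to\infty$. This proves (b), and then (15) gives (c). ■

The next lemma is the central step. On large scales $\Gamma$ multiplies volume by $\det B$. Locally it either preserves volume or collapses it. So it must preserve volume with probability exactly $\det B$.

**Lemma 18** *Let $\omega$ be a limit from Lemma 16, and let $\mathcal I$ be a shift-invariant event of positive probability. Then $\Pr(\mathcal F\mid\mathcal I)=p_0$.*

PROOF OF LEMMA 18. Choose an orthonormal basis of $H$ consisting of eigenvectors of $A$. Let $\pi_m$ be the projection onto the span $H_m$ of the first $m$ vectors. If $H$ is finite dimensional, take $H_m=H$ for large $m$. Put $\gamma=\pi_m\Gamma|_{H_m}$. Let $j_m(\omega)=\det D\gamma(0)$ if this derivative exists, and $j_m(\omega)=0$ otherwise. Then $|j_m|\le1$. By Rademacher's theorem, $\det D\gamma(v)=j_m(\theta_v\omega)$ for almost all $v\in H_m$.

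By (13) and the Lipschitz property, $\gamma(l^4\,\cdot)/l^4\to B|_{H_m}$ pointwise, almost surely. For a unit cube $Q\subset H_m$, Theorem 14 gives
$$\int_Qj_m(\theta_{l^4v}\omega)\,dv\to\det(B|_{H_m})\quad\text{almost surely}.$$
The conditional law given $\mathcal I$ is stationary. Taking expectations yields $\mathbb E(j_m\mid\mathcal I)=\det(B|_{H_m})$, which tends to $p_0$ as $m\to\infty$.

It remains to show that $j_m\to\mathbb I_{\mathcal F}$ almost surely. On $\mathcal F$ we have $j_m=1$. Otherwise some $r_i$ is zero. By Lemma 17(c), almost surely $z_i\in M$, so $\langle f_0,\phi_i\rangle=1$ and $\phi_i\ne0$. Put $e=\phi_i$ if $\alpha_i>0$, and $e=-\phi_i$ otherwise. For small $t>0$, equation (9) with $w=te$ is solved by $g=0$, changing only $\beta_i$. Thus $\Gamma(te)=0$. If $D\gamma(0)$ exists, it follows that
$$\|D\gamma(0)\pi_me\|\le\|e-\pi_me\|.$$
All singular values of $D\gamma(0)$ are at most 1. Hence $|j_m|\le\|e-\pi_me\|/\|\pi_me\|\to0$. ■

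Let $\omega^\circ$ be the free state whose measure is Poisson with intensity $dr\otimes\nu$. We recover the whole law from $\omega^\circ$ by a first-entrance decomposition, as in Kac (1947).

**Lemma 19** *The sequence $\omega_n$ converges in law, and the limit does not depend on $(w_n)$. If $(v_l)$ is dense in $H$, the limit satisfies, for measurable $G\ge0$,*
$$\mathbb EG(\omega)=p_0\sum_{l\ge1}\mathbb E\Big[G(\theta_{-v_l}\omega^\circ)\,\mathbb I\{\theta_{v_i-v_l}\omega^\circ\notin\mathcal F\text{ for all }i<l\}\Big].\tag{16}$$

PROOF OF LEMMA 19. Let $\omega$ be a limit from Lemma 16. The event that no shift of $\omega$ is free is invariant, so it is null by Lemma 18. Since $\mathcal F$ is open, almost surely some $\theta_{v_l}\omega$ is free. Split $\mathbb EG(\omega)$ according to the first such $l$, and apply stationarity to each term. By Lemmas 17(a) and 18, the law of $\omega$ restricted to $\mathcal F$ is $p_0$ times the law of $\omega^\circ$. This gives (16). Hence all subsequential limits coincide. ■

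PROOF OF THEOREM 7. Take $w_n=0$. Let $m=o(n)$ and $f'=f_{D_n+mz}$. By (3), $\|f'\|\le cK$ and
$$nf'=J_{D_n}\big(m(c\alpha\phi(z)-f')\big)\quad\text{for some }\alpha\in\sigma(1-yf'(x)).$$
By (8), $f'\to f_0$ almost surely. Since $z\notin M$, eventually $c\alpha\phi(z)=a(z)$. The Lipschitz property now gives
$$SC_{n,m}(z)=\Gamma_n(mU_z)/m+o(1)\quad\text{almost surely}.\tag{17}$$
Convergence in law follows from Lemma 19. Part (i) follows from Lemma 17(b) and (10).

For (ii), let $u\in H$ and suppose $\Gamma(u)=u$. Pairing (9) with $u$ gives $\sum_i(\beta_i-\alpha_i)\langle u,\phi_i\rangle=0$. Every term is non-positive, so every term vanishes. Consequently
$$\Gamma(u)=u\iff\alpha_i\in\sigma(r_i-\langle u,\phi_i\rangle)\text{ for all }i.\tag{18}$$
For a free state this says that no $r_i$ lies strictly between 0 and $\langle u,\phi_i\rangle$. By Lemmas 17(a) and 18,
$$\Pr\big(\omega\in\mathcal F,\ \Gamma(u)=u\big)=p_0\exp\Big(-\int|\langle u,\phi\rangle|\,d\nu\Big).\tag{19}$$
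This proves (4).

Now assume $\langle u,\phi\rangle\ne0$ $\nu$-almost everywhere. By Lemma 17, almost surely $\langle u,\phi_i\rangle\ne0$ for all atoms. If $\Gamma(u)=u$ and $0<t<1$, then (18) shows that $\theta_{tu}\omega$ is free and that its map fixes $(1-t)u$. By stationarity and (19),
$$\Pr(\Gamma(u)=u)\le p_0\exp\Big(-(1-t)\int|\langle u,\phi\rangle|\,d\nu\Big).$$
Letting $t\downarrow0$ gives equality in (4).

For (iii), note that $\theta_{U_z}\omega$ is free with probability $p_0$. If it is not free, some atom satisfies $r_i=\langle S(z),\phi_i\rangle$. If also $\|S(z)-h\|_\infty\le\rho$, this atom satisfies $|r_i-y_ih(x_i)|\le\rho$. By Lemma 17(a), the expected number of atoms with this last property and $r_i\ne0$ is $2\rho|\nu|$. By Lemma 17(c), the expected number with $r_i=0$ is at most $\int_{\{|h|\le\rho\}}c\langle B\phi,\phi\rangle\,d\nu$. Finally, $cB=(2\lambda\,\mathrm{id}+A)^{-1}$. ■

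PROOF OF THEOREM 9. Write $u=U_z$. By passing to subsequences, it suffices to treat the cases $m_n\to\infty$ and $m_n\equiv m$.

Suppose $m_n\to\infty$, and fix an integer $l\ge1$. Up to a remainder of norm at most $l\|u\|$, the vector $J_{D_n}(m_nu)-J_{D_n}(0)$ is a sum of $\lfloor m_n/l\rfloor$ increments $J_{D_n}(w+lu)-J_{D_n}(w)$. Each $w$ is deterministic with $\|w\|\le m_n\|u\|$. Let $w_n$ be one for which the expected distance of the increment from $lBu$ is largest. Lemma 19 and (13) give
$$\limsup_n\ \mathbb E\Big\|\frac{J_{D_n}(m_nu)-J_{D_n}(0)}{m_n}-Bu\Big\|\le\frac{\mathbb E\|\Gamma(lu)-lBu\|}{l}=O(l^{-1/2}).$$
Let $l\to\infty$ and use (17).

If $m_n\equiv m$, the limit in law is $\Gamma(mu)/m$. If $u=0$ $\nu$-almost everywhere, this limit equals $u=Bu$ by (18) and Lemma 17. Otherwise $Au\ne0$, so $Bu\ne u$, while (19) gives the limit an atom at $u$. ■

PROOF OF THEOREM 10. By (17), $\limsup_n\|SC_n(z)\|\le\|U_z\|$ almost surely. For each $\varepsilon>0$, Theorem 7 gives $\liminf_n\Pr(\|SC_n(z)-U_z\|<\varepsilon)>0$. Hence this inequality holds infinitely often with positive probability. By the Hewitt–Savage law, it does so almost surely.

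For any $x$, choose $y$ with $yf_0(x)\le0$. Then $z=(x,y)\notin M$ and
$$\|U_z\|^2=c^2k(x,x)-2cyf_0(x)+\|f_0\|^2\ge c^2k(x,x).$$
Apply the first part along a sequence of points with $k(x,x)\to K^2$. ■

PROOF OF THEOREM 12. For a finite measure $Q$, a level $N>0$ and a tilt $v=(w,j)\in H\times\mathbb R$, consider the system
$$F=w+c\int\alpha\phi\,dQ,\qquad j+\int\alpha y\,dQ=0,\qquad\alpha(z)\in\sigma\big(y(e(z)-b)\big),\tag{20}$$
where $e(z)=Ny-F(x)$. Denote by bars the differences between two solutions with the same $Q$ and $N$. Monotonicity gives $\bar\alpha y(\bar F(x)+\bar b)\le0$ pointwise. This inequality survives if $\bar b$ is clipped to $[-K\|\bar F\|,K\|\bar F\|]$, because $|\bar F(x)|\le K\|\bar F\|$. Integrating it and using (20) gives $\|\bar F\|^2\le\langle\bar w,\bar F\rangle+cK\|\bar F\|\,|\bar j|$. Thus
$$\|\bar F\|\le\|\bar w\|+cK|\bar j|.\tag{21}$$
We shall also use that
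$$\alpha y=\mathbb I\{y=1\}-\chi\quad\text{with }\chi\in\sigma(b-e(z)).\tag{22}$$

By (R1), $\mathbb P(T_0>0)>0$. By optimality, $\int y\,\mathbb I\{T_0>0\}\,d\mathbb P=0$. So both labels occur in $\{T_0>0\}$, and $z_\pm$ exist. By (22) and (R1), the distribution function of $y-f_0(x)$ has value $\mathbb P(y=1)$ and derivative $|\nu|>0$ at $b_0$.

For (i), take $Q=(1-\varepsilon)\mathbb P$ and $N=1$. The pair $(f_0,b_0)$ solves (20) with tilt $(\varepsilon f_0,0)$. The contaminated solution solves it with $\|w\|\le cK\varepsilon$ and $|j|\le\varepsilon$. So (21) gives the bound on $f$. By (22),
$$\Big|\int\chi\,d\mathbb P-\mathbb P(y=1)\Big|\le\frac{\varepsilon}{1-\varepsilon}.$$
Together with $\|f-f_0\|_\infty\le3cK^2\varepsilon$ and the derivative just computed, this gives the bound on $b$.

For (ii), let $Q$ be the counting measure of a data set $D$ with $n_+$ positive labels, and let $N=n$. Then (20) is the optimality condition for minimizing
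$$\tfrac12\|F-w\|^2-cjb+c\sum_i\big(n-y_i(F(x_i)+b)\big)_+ .$$
For bounded integer $j$ and large $n$, the solution $F$ exists and is unique. By (22), the solutions $b$ fill the interval between the order statistics of ranks $n_++j$ and $n_++j+1$ of the $e(z_i)$. Let $\ell(D,v)$ be its length. By (21), $\ell$ is $2K$-Lipschitz in $w$.

For $D=D_n$, the pair $n(f_0,b_0)$ solves (20) with the tilt $(nf_0,0)-\sum_i\tilde a(z_i)$, which is $o(n)$ almost surely. By (21), (22) and the consistency of sample quantiles, almost surely
$$(F,b)/n\to(f_0,b_0)\quad\text{uniformly over all solutions with bounded tilt}.\tag{23}$$
This remains true if a bounded number of points is changed.

We claim that $\liminf_n\Pr(\ell(D_n,0)\ge2s-1)>0$ for every $s\ge1$. The proof has three steps. The second is a local modification of the kind called finite energy in percolation theory (Newman and Schulman, 1981).

*Step 1: few points are near the margin.* Let $(F,b)$ be the solution for $D_n$ with zero tilt and the smallest offset. Call $z_i$ *near* if $|e(z_i)-b|\le s+3$. The point of rank $n_+$ is near.

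Let $z_i$ be any other near point, and let $F'$ be the solution with zero tilt after deleting it. By (21), $\|F-F'\|\le2cK$. Let $n_+'$ be the number of remaining positive labels. Then $b$ is within $2cK^2$ of one of the order statistics of ranks $n_+'-1$, $n_+'$, $n_+'+1$ of the numbers $ny_l-F'(x_l)$, $l\ne i$. So $ny_i-F'(x_i)$ is within $s+3+4cK^2$ of that order statistic. The function $F'$ and these three order statistics are independent of $z_i$.

By (5), the expected number of near points is therefore bounded on the event that $(F,b)/n$ is close to $(f_0,b_0)$. Using (23), we find an integer $m$ and a sequence $\delta_n\to0$ such that, for large $n$, the following event has probability at least $1/2$: there are at most $m$ near points, they all lie in $Z_0$, and $(F,b)/n$ is within $\delta_n$ of $(f_0,b_0)$.

On this event the vector
$$(w,j)=\sum_{\text{near}}\alpha_i(c\phi_i,y_i)=(F,0)-\sum_{\text{not near}}\alpha_i(c\phi_i,y_i)$$
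lies in a fixed compact subset of $H\times\mathbb Z$. The coordinate $j$ is an integer because the coefficients in the last sum are 0 or 1. By a finite covering, there are a tilt $v^*=(w^*,j^*)$ from a fixed finite list and a subevent $\mathcal A_n$ on which $j=j^*$ and $K\|w-w^*\|\le1/4$. The probability of $\mathcal A_n$ is at least a constant $c_0>0$.

*Step 2: moving the near points opens a gap.* Choose a label $y_0$ with $\nu(y=y_0)>0$. On $\mathcal A_n$, replace each near point by an independent draw from $\mathbb P$ conditioned on the set
$$\{y=y_0,\ y_0(e(z)-b)\in[-s-1,-s]\}.$$
By (R1), this set has probability at least $c_1/n$ for a constant $c_1>0$. Call the new data set $D^*$, and put $F^*=F+w^*-w$ and $e^*(z)=ny-F^*(x)$.

Give the new points coefficient 0 and keep the other coefficients. Then $(F^*,b')$ solves (20) for $D^*$ and $v^*$ whenever $|b'-b|\le s-1/4$. Hence $\ell(D^*,v^*)\ge2s-1/2$.

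Let $b^*$ be the left endpoint of this solution interval if $y_0=1$, and the right endpoint otherwise. Both $F^*$ and $b^*$ are determined by $D^*$. The new points satisfy $y_0(b-e^*)\in[s-1/4,s+5/4]$, and all other points satisfy $|e^*-b|>s+11/4$. Thus $b^*$ is the value of $e^*$ at a new point, and the replaced indices are exactly those with $|e^*-b^*|\le3/2$. Moreover, the removed points lay in $\{|e^*-b^*|\le2s+5\}$. By (5), this set has probability at most $c_2/n$, where we may take $c_2\ge c_1$.

So $D^*$ determines which indices were replaced, and it confines each removed point to a set of probability at most $c_2/n$. Integrating out the removed points shows that the law of $D^*$ on $\mathcal A_n$ has density at most $(c_2/c_1)^m$ with respect to $\mathbb P^n$. Therefore
$$\Pr\big(\ell(D_n,v^*)\ge2s-1/2\big)\ge c_0(c_1/c_2)^m.\tag{24}$$

*Step 3: removing the tilt.* By (R2), each $v^*$ in the finite list can be approximated by a finite sum of differences $\tilde a(z)-\tilde a(z')$ that has the same last coordinate. Perform the corresponding replacements of Lemma 15 on $D_n$, using small neighborhoods. The law of the resulting data set $\tilde D$ is within $o(1)$ of $\mathbb P^n$ in total variation.

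By (23), the removed and inserted points keep their population coefficients with probability tending to one. On that event there is a $\tilde w$ with $K\|\tilde w-w^*\|\le1/4$ such that every solution for $D_n$ with tilt $(\tilde w,j^*)$ is a solution for $\tilde D$ with zero tilt. So $\ell(\tilde D,0)\ge\ell(D_n,v^*)-1/2$, and (24) proves the claim.

By the Hewitt–Savage law, $\limsup_n\ell(D_n,0)=\infty$ almost surely.

Finally, $n(f_{D_n+z_\pm},b_{D_n+z_\pm})$ solves (20) for $D_n$ with a tilt satisfying $\|w\|\le2cK$ and $|j|\le1$. By (23) and $T_0(z_\pm)>0$, eventually $j=\pm1$. By (21), each $e(z_i)$ differs by at most $3cK^2$ from its value at zero tilt. For $j=1$ the offset is at least the order statistic of rank $n_++1$. For $j=-1$ it is at most the order statistic of rank $n_+$. Hence
$$n\,(b_{D_n+z_+}-b_{D_n+z_-})\ge\ell(D_n,0)-6cK^2$$
for all large $n$, which proves (ii). ■
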